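# A Direct Proof of the Three-Term Recurrence for Conjugate Krylov Subspace Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weiss showed that conjugate Krylov subspace (CKS) methods, whose orthogonality matrices $Z_k$ vary with the step, admit a three-term recurrence if three local conditions link $Z_k$ to $Z_{k-1}$ and no breakdown occurs. We derive this theorem from a single identity for the row vector $r_k^TZ_k$. The proof needs no linear system for the coefficients and no auxiliary lemma. The third step requires a starting condition that the original proof uses but the original statement omits. We show that this condition is necessary. The accompanying quasi-minimization bound, for the positive real case, is also proved.

**Key words.** conjugate gradients, Krylov methods, short recurrences, Lanczos process.

**AMS subject classifications.** 65F10, 65F50.

## 1. Introduction

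Consider the linear system

$$Ax=b \tag{1.1}$$

with a nonsingular matrix $A\in\mathbb R^{n\times n}$ and a nonsingular right preconditioner $P$. An approximation $x_k$ has the residual $r_k=Ax_k-b$ and the error $e_k=x_k-x$. Throughout, arithmetic is exact and

$$B=AP,\qquad K_j=\operatorname{span}(r_0,Br_0,\dots,B^jr_0).$$

The Euclidean norm and the spectral norm are both written $\|\cdot\|$. A matrix $C$ is *positive real* if its symmetric part is positive definite, and then $\|y\|_C=\sqrt{y^TCy}$.

Generalized conjugate gradient methods make each residual orthogonal to its predecessors with respect to a fixed matrix $Z$. Short recurrences for such methods are exceptional; see Faber and Manteuffel [3], and Liesen and Strakoš [8]. A sufficient condition is $B^TZ=ZB$, studied by Jea and Young [6]. The biconjugate gradient method (BCG) [4, 7] obtains short recurrences from a second sequence of vectors; see Gutknecht's survey [5]. Barth and Manteuffel [1] interpret BCG by means of an inner product that depends on the starting residual.

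Weiss [10] allowed $Z$ to change in every step. His main result, [10, Theorem 6], replaces $B^TZ=ZB$ by three local conditions and concludes that a three-term recurrence exists. The proof has four stages.

1. The new residual is expanded in $Br_{k-1}$ and all earlier residuals.
2. The coefficients are described by a $k\times k$ linear system.
3. Three families of entries of this system are shown to vanish. This uses a second expansion of the residuals and [10, Lemma 2], whose proof is referred to [9].
4. A lemma on block triangular matrices reduces the system to order two. That lemma requires a nonsingular leading block, which is not checked.

We argue in the opposite direction. We take the vector defined by the recurrence, multiply it by $Z_k$, and read off all $k$ orthogonality relations from the resulting identity (3.9). The expansions, the linear system and both lemmas disappear, and the leading block plays no role in verifying the recurrence.

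The recurrence and its three conditions are Weiss's. The underlying cancellation, that a functional vanishing on $K_{k-2}$ still vanishes on $BK_{k-3}$, goes back to Lanczos and also occurs in [10]. Our contribution is the shorter route, together with the correction at the third step. The proof in [10] is the only earlier one known to us. Weiss's later accounts of Krylov methods [11, 12] were not available for comparison.

Section 2 contains the definitions and the minimization property. The main theorem is proved in Section 3, independently of that property. Section 4 treats the starting condition, and Section 5 records a consequence of (3.9) for the choice of the $Z_k$.

## 2. Conjugate Krylov Subspace Methods

**Definition 1** (Weiss [10]). *Let $x_0$ and nonsingular matrices $Z_1,Z_2,\dots$ be given. For $k\ge1$, a vector $x_k$ is a* CKS iterate *following $x_0,\dots,x_{k-1}$ if*

$$x_k\in x_0+PK_{k-1}, \tag{2.1}$$

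$$r_k^TZ_kr_j=0\qquad(0\le j<k). \tag{2.2}$$

*A* CKS sequence *consists of $x_0$ and successive CKS iterates.*

Condition (2.1) is equivalent to $r_k\in r_0+BK_{k-1}$, so $r_k\in K_k$.

We call $x_0,\dots,x_m$ *regular* if $\operatorname{span}(r_0,\dots,r_j)=K_j$ for all $j\le m$. Linearly independent residuals have this property, since $\dim K_j\le j+1$. In [10] regularity is supplied by the assumption $\beta_{0,j}\neq0$, which says that $Br_{j-1}$ enters $r_j$ with a nonzero coefficient. If $x_0,\dots,x_{k-1}$ is regular, then (2.2) says that the row vector $r_k^TZ_k$ vanishes on $K_{k-1}$. Moreover, $K_k=\operatorname{span}(r_0)+BK_{k-1}$ gives

$$K_k=K_{k-1}+\operatorname{span}(Br_{k-1}). \tag{2.3}$$

The following bound is [10, Theorem 4], whose proof is also referred to [9]. We include the standard argument of Céa's lemma [2].

**Theorem 2.** *Let $x_k$ be a CKS iterate following a regular CKS sequence, and let $BZ_k^{-1}$ be positive real. Let $M$ and $R$ be the symmetric and skew-symmetric parts of $C=Z_kB^{-1}$. Let $\mu$ be the least eigenvalue of $M$ and $\rho$ the spectral radius of $R$. Then every polynomial $\Pi$ of degree at most $k$ with $\Pi(0)=1$ satisfies*

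$$\|r_k\|_C\le\sqrt{1+\rho^2/\mu^2}\;\|\Pi(AP)r_0\|_C, \tag{2.4}$$

$$\|e_k\|_{A^TZ_kP^{-1}}\le\sqrt{1+\rho^2/\mu^2}\;\|\Pi(PA)e_0\|_{A^TZ_kP^{-1}}. \tag{2.5}$$

*Proof.* The matrix $C$ is positive real because its inverse is. Put $s=\Pi(B)r_0$ and $N=M^{-1/2}RM^{-1/2}$. Since $s-r_k\in BK_{k-1}$, we have $r_k^TC(s-r_k)=0$. Hence

$$\|r_k\|_C^2=r_k^TM^{1/2}(I+N)M^{1/2}s\le\|I+N\|\,\|r_k\|_C\,\|s\|_C .$$

As $N$ is skew-symmetric, $\|I+N\|^2=1+\|N\|^2\le1+\rho^2/\mu^2$. This proves (2.4). Substituting $r_k=Ae_k$ and $s=A\,\Pi(PA)e_0$ gives (2.5). □

## 3. Short Recurrences

Weiss's three conditions at step $k$ are

$$r_{k-1}^TZ_k=r_{k-1}^TZ_{k-1}, \tag{3.1}$$

$$r_{k-2}^TZ_k=r_{k-2}^TZ_{k-1}, \tag{3.2}$$

$$(Br_{k-1})^TZ_k=r_{k-1}^TZ_{k-1}B. \tag{3.3}$$

We also use the *starting condition*

$$r_1^TZ_2r_0=0. \tag{3.4}$$

It follows from (3.1) at $k=2$, and in particular from $Z_2=Z_1$. The recurrence is

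$$x_k=\phi_k\,(Pr_{k-1}+\alpha_{1,k}x_{k-1}+\alpha_{2,k}x_{k-2}), \tag{3.5}$$

$$r_k=\phi_k\,(Br_{k-1}+\alpha_{1,k}r_{k-1}+\alpha_{2,k}r_{k-2}), \tag{3.6}$$

where

$$\alpha_{2,k}=-\frac{(Br_{k-1})^TZ_kr_{k-2}}{r_{k-2}^TZ_kr_{k-2}},\qquad
\alpha_{1,k}=-\frac{(Br_{k-1}+\alpha_{2,k}r_{k-2})^TZ_kr_{k-1}}{r_{k-1}^TZ_kr_{k-1}}, \tag{3.7}$$

$$\phi_k=\frac1{\alpha_{1,k}+\alpha_{2,k}}. \tag{3.8}$$

These are formulas (3.17)–(3.21) of [10]. Step $k$ *breaks down* if one of the three denominators is zero.

**Theorem 3.** *Let $k\ge3$, and let $x_0,\dots,x_{k-1}$ be a regular CKS sequence. Assume (3.1)–(3.3) at the steps $3,\dots,k$. If $k=3$, assume also (3.4). If step $k$ does not break down, then (3.5) defines a CKS iterate with residual (3.6), and $x_0,\dots,x_k$ is regular.*

*Proof.* The weights $\phi_k\alpha_{1,k}$ and $\phi_k\alpha_{2,k}$ sum to one. Hence $x_k$ has the residual (3.6) and lies in $x_0+PK_{k-1}$. Regularity follows from (2.3) and $\phi_k\ne0$. It remains to prove (2.2).

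Put $w=r_{k-1}^TZ_k$ and $w'=r_{k-2}^TZ_k$. By (3.1), $w=r_{k-1}^TZ_{k-1}$, so $w$ vanishes on $K_{k-2}$. Likewise $w'$ vanishes on $K_{k-3}$: for $k\geq4$ we have $w'=r_{k-2}^TZ_{k-2}$ by (3.2) and by (3.1) at step $k-1$, and for $k=3$ we use (3.2) and (3.4). Now (3.3) and (3.6) give

$$r_k^TZ_k=\phi_k\,\bigl(wB+\alpha_{1,k}w+\alpha_{2,k}w'\bigr). \tag{3.9}$$

Each term on the right vanishes on $K_{k-3}$, because $BK_{k-3}\subseteq K_{k-2}$. The sum vanishes at $r_{k-2}$ by the definition of $\alpha_{2,k}$, since $wr_{k-2}=0$. It vanishes at $r_{k-1}$ by the definition of $\alpha_{1,k}$. This is (2.2). □

When the recurrence is used from the third step on, regularity need not be assumed.

**Corollary 4.** *Let $x_0,x_1,x_2$ be a CKS sequence satisfying (3.4), and let $m\geq3$. If (3.1)–(3.3) hold and no breakdown occurs for $k=3,\dots,m$, then (3.5)–(3.8) produce a regular CKS sequence $x_0,\dots,x_m$.*

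*Proof.* At $k=3$ we have $wr_0=wr_1=w'r_0=0$, while the denominators $wr_2$ and $w'r_1$ are nonzero. Also $r_0\ne0$, since $0\ne r_1\in K_1$. Thus $r_0,r_1,r_2$ are linearly independent, and Theorem 3 applies inductively. □

Barring breakdown, the same formulas also supply the first two steps. For $k=1$, omit the terms containing $\alpha_{2,1}$. For $k=2$, condition (3.4) and the definitions (3.7) give both relations in (2.2).

Whenever Definition 1 determines $x_k$ uniquely, Theorem 3 identifies it with (3.5). The argument in [10] works with a nonsingular matrix $G_k=(r_i^TZ_kr_j)_{0\le i,j<k}$. For completeness we check that this assumption gives uniqueness.

**Lemma 5.** *If $x_0,\dots,x_k$ is a regular CKS sequence and $G_k$ is nonsingular, then $x_k$ is the only CKS iterate following $x_0,\dots,x_{k-1}$.*

*Proof.* Nonsingularity of $G_k$ implies that $\dim K_{k-1}=k$, and that $u=0$ is the only $u\in K_{k-1}$ for which $u^TZ_k$ vanishes on $K_{k-1}$. Any CKS residual at step $k$ has the form $r'=tr_k+u$ with $u\in K_{k-1}$. By (2.2), $u=0$.

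If $r_k=0$, we are done. Otherwise $r_k\notin K_{k-1}$, so $r_0,Br_0,\dots,B^kr_0$ are linearly independent. In this basis both $r'$ and $r_k$ have coefficient one at $r_0$. Hence $t=1$. □

## 4. The Starting Condition

The statement of [10, Theorem 6] imposes (3.1)–(3.3) only for $k\ge3$. Its proof, in equation (3.23) of [10] with $k=3$, also uses (3.1) at $k=2$. Condition (3.4) is exactly the part of this extra assumption that is needed.

**Proposition 6.** *Let $x_0,x_1,x_2$ be a regular CKS sequence. Assume that (3.1)–(3.3) hold at step $3$ and that this step does not break down. Then (3.5) defines a CKS iterate $x_3$ if and only if (3.4) holds.*

*Proof.* Sufficiency is Theorem 3. Neither (3.9) nor the vanishing of $w$ on $K_1$ depends on (3.4). Therefore

$$r_3^TZ_3r_0=\phi_3\,\alpha_{2,3}\;r_1^TZ_2r_0 .$$

By (2.3), $r_2=cBr_1+u$ with $u\in K_1$. Thus $0\ne wr_2=c\,wBr_1$, and so $\alpha_{2,3}=-wBr_1/(w'r_1)\ne0$. Hence $r_3^TZ_3r_0=0$ forces (3.4). □

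The other hypotheses do not imply (3.4). Let $u_1,u_2,u_3$ be the unit vectors of $\mathbb R^3$. Take $P=Z_1=I$, $b=-u_1$, and

$$A=\begin{pmatrix}1&0&1\\-1&1&0\\0&-1&0\end{pmatrix},\quad
Z_2=\begin{pmatrix}1&0&0\\1&1&0\\0&0&1\end{pmatrix},\quad
Z_3=\begin{pmatrix}0&-1&0\\1&1&0\\0&0&1\end{pmatrix}.$$

All three matrices have determinant one. The vectors $x_0=0$, $x_1=-u_1$, $x_2=-u_1-u_2$ form a regular CKS sequence with residuals $u_1,u_2,u_3$. Conditions (3.1)–(3.3) hold at $k=3$, but $r_1^TZ_2r_0=1$.

The recurrence does not break down. It gives $\alpha_{2,3}=1$, $\alpha_{1,3}=0$, $\phi_3=1$, and $r_3=u_1+u_2$. However, $r_0,r_1,r_2$ span $\mathbb R^3$ and $Z_3$ is nonsingular, so the only CKS residual at the third step is zero.

## 5. The Choice of the Matrices

In [10, Section 4] the conditions (3.1)–(3.3) are met by rank-three updates, and the choice of three free vectors in each update is left open. Identity (3.9) shows that the unsmoothed iterates do not depend on this choice.

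**Corollary 7.** *Under the assumptions of Corollary 4, the iterates $x_3,\dots,x_m$ are determined by $A$, $P$, $b$, $x_0,x_1,x_2$ and $Z_2$. They are the same for all admissible choices of $Z_3,\dots,Z_m$.*

*Proof.* Put $w_1=r_1^TZ_2$, and $w_j=r_j^TZ_j$ for $j\ge2$. At step $k$ we have $w=w_{k-1}$ and $w'=w_{k-2}$. Hence (3.7) and (3.9) become

$$\alpha_{2,k}=-\frac{w_{k-1}Br_{k-2}}{w_{k-2}r_{k-2}},\qquad
\alpha_{1,k}=-\frac{w_{k-1}Br_{k-1}+\alpha_{2,k}w_{k-2}r_{k-1}}{w_{k-1}r_{k-1}},$$

$$w_k=\phi_k\,(w_{k-1}B+\alpha_{1,k}w_{k-1}+\alpha_{2,k}w_{k-2}).$$

Together with (3.5), (3.6) and (3.8), this is a closed recursion in which no $Z_k$ with $k\geq3$ occurs. □

The $w_k$ obey the recurrence of the $r_k$ with $B$ acting from the right, just as the shadow residuals do in the three-term form of BCG [5]. We claim no priority for this resemblance. Corollary 7 does not cover the smoothed sequence of [10, Algorithm I], which also uses the vectors $Z_kr_k$ and restarts.

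## 6. Conclusion

Weiss's three conditions express $r_k^TZ_k$ through two row vectors from the preceding steps, and these already vanish on all but the newest Krylov directions. Given the necessary starting condition (3.4) and the absence of breakdown, this observation proves the three-term recurrence. At each step where $APZ_k^{-1}$ is positive real, the resulting iterate also satisfies the bounds of Theorem 2 over the whole Krylov space.
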